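\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\PG}{\mathbf{P}(G)}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\hS}{\hat\Sigma}
\numberwithin{equation}{section}

\begin{document}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Speed of Iterative Conditional Fitting:\\
Decomposable Graphs and a Lower Bound for All Others}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative conditional fitting (ICF) maximizes the Gaussian likelihood of
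a covariance matrix with zeros by updating one variable, or one complete
set of variables, at a time. Chaudhuri, Drton and Richardson left open
which sets to use and how the choice depends on the graph. We determine
how much can be gained when the model fits, in the sense that the
deviance is at most one hundredth of the sample size. Let $\kappa$ be the
largest variance inflation factor. The convergence rate is bounded away
from one uniformly in $\kappa$ if and only if the graph is decomposable
and every clique is updated. In every other case there are distributions
in the model for which, from starting values arbitrarily near the
maximum, halving the error takes a number of updates proportional to
$\kappa$, in whatever order they are made. This dependence on $\kappa$ is
sharp. In contrast, on a decomposable graph one suitably ordered sweep
through the cliques recovers any input matrix that lies in the model,
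from any starting value, and two sweeps give an estimator that is
asymptotically efficient under the Gaussian model.\\[0.1cm]
{\scriptsize {\em Some key words}: Block coordinate ascent; Covariance
graph; Decomposable graph; Lower bound; Rate of convergence; Variance
inflation factor}
\end{abstract}

\section{Introduction}

Consider four jointly normal variables in which only neighbours along the
chain
\begin{equation}\label{chain}
1\bi 3\bi 4\bi 2
\end{equation}
may be correlated. \citet{cdr} use this model to illustrate iterative
conditional fitting (ICF), their algorithm for maximum likelihood (ML)
estimation of a covariance matrix with zeros. Each update of ICF refits
the rows and columns that belong to a complete set of vertices. For the
chain one can cycle through the single vertices, through the sets
$\{1,2,34\}$, or through the cliques $\{13,34,24\}$. All three versions
have the same convergence guarantee, and the larger updates cost more. In
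their closing section the authors leave open whether any general advice
on this choice is possible, and they expect the graph to matter.

In this paper we show that the third version differs in kind from the
other two, and that a version of this kind exists precisely for
decomposable graphs. The difference lies in the response to collinearity.
For a $p\times p$ sample covariance matrix $S=(s_{ij})$ we measure
collinearity by the largest variance inflation factor,
\begin{equation}\label{kappa}
\kappa=\max_i\, s_{ii}\,(S^{-1})_{ii}.
\end{equation}
Most of our bounds assume that the deviance of the model is at most
$n/100$, where $n$ is the sample size. Under the Gaussian model this has
probability at least $1-100p(p+1)/n$, however ill-conditioned the true
covariance matrix may be.

Suppose that the graph is decomposable and that its cliques are visited
in the reverse of a perfect sequence. If $S$ lies in the model, one sweep
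returns $S$ exactly (Theorem~\ref{thm:finite}). For a sample from the
model, $r$ sweeps come within $O_P(n^{-r/2})$ of the ML estimate
(Corollary~\ref{cor:steps}). Under the deviance condition, the number of
sweeps needed from the diagonal of $S$ grows at most like $\log\kappa$
(Theorem~\ref{thm:global}).

Our lower bounds show that this is as far as larger updates can go.
Univariate ICF has a convergence rate of $1-\Theta(1/\kappa)$ on
\emph{every} data set that meets the deviance condition
(Theorem~\ref{thm:uni}); here and below the graph is held fixed. If the
graph is not decomposable, or if a single clique is left out, then
multivariate ICF is just as slow on samples from suitable distributions
in the model (Theorem~\ref{thm:lower}). The rate is attained from almost
every starting value. From explicit starting values near the maximum, no
adaptive choice of the order reduces the number of updates below a
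multiple of $\kappa$, and no monotone method that changes the same blocks
reduces it below a multiple of $\sqrt\kappa$. Blocks that are not
complete do not remove the obstruction unless each chordless cycle of
length at least four fits inside one block (Theorem~\ref{thm:blocks}).

\section{Covariance graph models}

\subsection{Deviance and score}

Let $G$ be a bi-directed graph on $V=\{1,\dots,p\}$. Let $\LL$ be the
space of symmetric matrices $\Delta$ with $\Delta_{ij}=0$ for all
distinct non-adjacent $i$ and $j$, and let $\PG$ be the cone of positive
definite matrices in $\LL$. The Gaussian covariance graph model consists
of the normal distributions with covariance matrix in $\PG$. A
\emph{clique} is a maximal complete set. The graph is \emph{decomposable}
if it has no chordless cycle of length four or more. A matrix is
\emph{supported on} $C\subseteq V$ if it vanishes outside $C\times C$.

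The sample covariance matrix $S$, with divisor $n$, is assumed positive
definite throughout. ML estimation amounts to minimizing
\[
f(\Sigma)=\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p\ \ge 0
\]
over $\PG$. The sublevel sets of $f$ are compact. We write $f^*$ for the
minimum, so that $nf^*$ is the deviance, and put $\EE=f-f^*$.

Let $|A|$ denote the Frobenius norm, and for positive definite $M$ let
$\|\Delta\|_M=|M^{-1/2}\Delta M^{-1/2}|$. If $M\preceq tM'$ in the
semi-definite order, then $\|\Delta\|_{M'}\le t\|\Delta\|_M$. Put
\[
K=K(\Sigma)=S^{1/2}\Sigma^{-1}S^{1/2},\qquad x(\Sigma)=|K-I|,\qquad
\tilde\Delta=S^{-1/2}\Delta S^{-1/2}.
\]
If $k_1,\dots,k_p$ are the eigenvalues of $K$, then $f=\sum_ih(k_i)$ with
$h(k)=k-1-\log k$. The derivatives of $f$ in a symmetric direction
$\Delta$ are
\begin{align}
Df(\Sigma)[\Delta]&=-\tr\{\tilde\Delta(K^2-K)\},\label{score}\\
D^2f(\Sigma)[\Delta,\Delta]&=\sum_{i,j}k_ik_j(k_i+k_j-1)\,
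\tilde\Delta_{ij}^2,\label{hess}
\end{align}
where \eqref{hess} is written in an orthonormal eigenbasis of $K$. The
likelihood equations say that $Df(\Sigma)$ vanishes on $\LL$. Taking
$\Delta=\Sigma$ shows that every solution has $\tr K=p$.

\subsection{Models that fit}

The deviance condition of the introduction is
\begin{equation}\label{F}
f^*\le 1/100.\tag{F}
\end{equation}
Since $h'(k)=(k-1)/k$, we have $h(k)\le(k-1)^2$ for $k\ge1/2$, and so
\begin{equation}\label{fx}
f(\Sigma)\le x(\Sigma)^2\quad\text{if }x(\Sigma)\le1/2.
\end{equation}
For a normal sample with covariance matrix $\Sigma^\circ\in\PG$, the
Wishart moments give $\mathrm{E}\,x(\Sigma^\circ)^2\le p(p+1)/n$. By
Markov's inequality,
\begin{equation}\label{prob}
\Pr\{f(\Sigma^\circ)\le1/100\}\ge1-100\,p(p+1)/n,
\end{equation}
and \eqref{F} holds on this event.

Let $\Omega=\{\Sigma\in\PG: f(\Sigma)\le1/15\}$. Both $h(2/3)$ and
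$h(3/2)$ exceed $1/15$, so every $\Sigma\in\Omega$ satisfies
\begin{equation}\label{box}
\tfrac23S\preceq\Sigma\preceq\tfrac32S.
\end{equation}
On the convex set defined by \eqref{box}, formula \eqref{hess} gives
\begin{equation}\label{convex}
\tfrac17\|\Delta\|_S^2\le D^2f(\Sigma)[\Delta,\Delta]\le5\|\Delta\|_S^2.
\end{equation}
This quantifies the convexity of $f$ on $\{\Sigma\prec2S\}$ that is used
by \citet{zur}.

\begin{lemma}\label{lem:local}
Assume \eqref{F}.
\begin{enumerate}
\item The minimizer $\hS$ of $f$ is unique. Every $\Sigma\in\Omega$ has
$x(\Sigma)\le1/2$ and
\[
\tfrac1{14}\|\Sigma-\hS\|_S^2\le\EE(\Sigma)\le Df(\Sigma)[\Sigma-\hS].
\]
\item If $\Sigma\in\PG$ satisfies $\tr K(\Sigma)=p$ and
$|Df(\Sigma)[\hS]|\le\{1+x(\Sigma)\}/200$, then $\Sigma\in\Omega$.
\item The likelihood equations have no solution in $\PG$ other than $\hS$.
\end{enumerate}
\end{lemma}

\begin{proof}
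All minimizers lie in $\Omega$, so \eqref{convex} gives uniqueness and the
displayed inequalities. For $k\le3/2$ we have $h(k)\ge(k-1)^2/3$. Hence
$x^2\le1/5$ on $\Omega$, which completes (i).

The eigenvalues $u$ of $K(\hS)^{-1}$ are at most $1.2$, because
$h(1/1.2)>1/100$. The derivative of $h(1/u)$ is $(u-1)/u^2$, so
$h(1/u)\ge(u-1)^2/2.88$ in this range. It follows that
$\|\hS-S\|_S\le0.17$. Under the hypotheses of (ii), using
$|K^2-K|\le x^2+x$,
\[
x^2=\tr(K^2-K)=-Df(\Sigma)[\hS]-Df(\Sigma)[S-\hS]
\le(1+x)(0.005+0.17x).
\]
If $x>1/4$, then $x^2/(1+x)>x/5$, and the last display gives $x<1/6$, a
contradiction. Thus $x\le1/4$, and $f(\Sigma)\le1/16$ by \eqref{fx}.

A solution of the likelihood equations lies in $\Omega$ by (ii), and then
equals $\hS$ by (i).
\end{proof}

\section{Existing fitting methods}

\subsection{Iterative conditional fitting}

For $C\subseteq V$ write $-C=V\setminus C$ and
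\[
\LL_C=\{\Delta\in\LL:\Delta_{-C,-C}=0\}.
\]
The regression of the variables in $C$ on the others has coefficients
$B=\Sigma_{C,-C}(\Sigma_{-C,-C})^{-1}$ and residual covariance matrix
$\Lambda=U\Sigma U'$, where $U$ is the $C\times V$ matrix $(I,-B)$. With
square brackets indicating padding by zeros,
\begin{align}
\Sigma^{-1}&=[(\Sigma_{-C,-C})^{-1}]+U'\Lambda^{-1}U,\label{inverse}\\
f(\Sigma)&=\log\det\Lambda+\tr(\Lambda^{-1}USU')
+\text{a function of }\Sigma_{-C,-C}.\label{section}
\end{align}
If $C$ is complete, then $\Sigma_{-C,-C}$, the free entries of
$\Sigma_{C,-C}$, and $\Lambda$ are variation independent coordinates on
$\PG$. The algorithm of \citet{cdr} can be stated as follows.

\begin{algorithm}[ICF]\label{alg}
Let $\CC=(C_1,\dots,C_q)$ be non-empty complete sets that cover $V$, and
let $\Sigma^{(0)}\in\PG$. An \emph{update} with the set $C$ keeps
$\Sigma_{-C,-C}$ and has two steps:
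\begin{enumerate}
\item[(a)] With $\Lambda$ fixed, minimize $\tr(\Lambda^{-1}USU')$ over
the free entries of $\Sigma_{C,-C}$.
\item[(b)] With the resulting $U$ fixed, replace $\Lambda$ by $USU'$.
\end{enumerate}
A \emph{sweep} consists of the updates with $C_1,\dots,C_q$ in this order,
and $\Sigma^{(r)}$ is the matrix after $r$ sweeps.
\end{algorithm}

Step (a) is generalized least squares, and the two steps are not iterated
within an update. Univariate ICF is the case in which $\CC$ lists the $p$
singletons. A sweep is a rational map $\Sigma\mapsto\Phi(\Sigma,S)$,
regular whenever $\Sigma\in\PG$ and $S\succ0$.

\subsection{Earlier results}

\citet{cdr}, building on \citet{de}, show that all accumulation points of
ICF solve the likelihood equations. Under \eqref{F}, it therefore
converges to $\hS$ from every starting value. Their argument gives no
rate. \citet{dr} accelerate the fit by orienting some of the edges, and
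\citet{der} extend the algorithm to recursive linear models. Orienting
edges yields a closed form when $G$ is Markov equivalent to a directed
acyclic graph, which already fails for the chain \eqref{chain}.

Decomposability is known to help other procedures. It makes iterative
proportional fitting of undirected models terminate \citep{lauritzen}, and
thereby gives the dual estimator of \citet{kauermann} in closed form.
\citet{wcm} derive explicit efficient estimators for chains, and
\citet{kr} use sparse Cholesky factors for Bayesian inference in
decomposable covariance graphs. These results do not concern the iterates
of ICF.

Bounding a block method through a stable splitting of the error, as we do
in \S\ref{sec:rate}, is standard for quadratic objectives \citep{xu,xz}.
\citet{bt} give rates for convex objectives, and \citet{sy} construct
quadratics on which cyclic coordinate descent is slow. \citet{rs} study
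the effect of correlation and blocking on the Gaussian Gibbs sampler. In
our problem the objective is not convex, and the task is to find which
splittings a given graph permits, uniformly up to the boundary of $\PG$.
The lower bounds rest on the extreme rays of the closure of $\PG$, which
were studied by \citet{ahmr}.

\section{The rate of convergence}\label{sec:rate}

From here on $c$ denotes a positive absolute constant whose value may
change between occurrences.

\subsection{Progress in one sweep}

Far from $\hS$, an update that barely lowers $f$ can move $\Sigma$ a long
way. It cannot move $K(\Sigma)$ far, and this is enough to control the
score. The next two lemmas hold for every $S$.

\begin{lemma}\label{lem:update}
Let an update with $C$ lead from $\Sigma$ through $\Sigma^a$, the result
of step (a), to $\Sigma^+$. If $d=f(\Sigma)-f(\Sigma^+)\le1/2$, then
\begin{enumerate}
\item $|K(\Sigma)-K(\Sigma^+)|$ and $|K(\Sigma^a)-K(\Sigma^+)|$ are at
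most $5\sqrt d$;
\item $|Df(\Sigma)[\Delta]|\le5\sqrt d\,\|\Delta\|_\Sigma$ for symmetric
$\Delta$ supported on $C$;
\item $|Df(\Sigma^a)[\Delta]|\le20\sqrt d\,\|\Delta\|_S$ for
$\Delta\in\LL_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ and $\Lambda$ belong to $\Sigma$, and let $U_+$ be the result of
step (a). Put
\[
N_0=\Lambda^{-1/2}US^{1/2},\qquad N_1=\Lambda^{-1/2}U_+S^{1/2},\qquad
N_2=(N_1N_1')^{-1/2}N_1.
\]
The matrix $N_1$ has least norm in an affine space containing $N_0$.
Hence step (a) lowers $f$ by $|N_0|^2-|N_1|^2=|N_0-N_1|^2$. In terms of
the singular values $t_l$ of $N_1$, step (b) lowers $f$ by
\[
\sum_l(t_l^2-1-2\log t_l)\ge\sum_l(t_l-1)^2=|N_1-N_2|^2.
\]
Thus $|N_j-N_2|\le\sqrt{2d}\le1$ for $j=0,1$. The rows of $N_2$ are
orthonormal, so $N_j$ has spectral norm at most $2$, and
\begin{equation}\label{NN}
\max\{|N_j'N_j-N_2'N_2|,\ |N_jN_j'-I|\}\le3\sqrt{2d}\le5\sqrt d.
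\end{equation}
By \eqref{inverse}, the matrices $K(\Sigma)$, $K(\Sigma^a)$ and
$K(\Sigma^+)$ equal a common matrix plus $N_0'N_0$, $N_1'N_1$ and
$N_2'N_2$, respectively. This gives (i).

A direction supported on $C$ changes only $\Lambda$. By \eqref{section},
\[
Df(\Sigma)[\Delta]=\tr\{\Lambda^{-1/2}\Delta_{C,C}\Lambda^{-1/2}
(I-N_0N_0')\},
\]
and $|\Lambda^{-1/2}\Delta_{C,C}\Lambda^{-1/2}|=\|\Delta\|_\Sigma$ because
$(\Sigma^{-1})_{C,C}=\Lambda^{-1}$. This gives (ii).

At $\Sigma^a$ the partial derivatives in the free entries of
$\Sigma_{C,-C}$, with $\Lambda$ fixed, vanish. The derivative of
$\Lambda$ along $\Delta\in\LL_C$ is $U_+\Delta U_+'$. Therefore
$Df(\Sigma^a)[\Delta]=\tr\{N_1\tilde\Delta N_1'(I-N_1N_1')\}$, and (iii)
follows from \eqref{NN}.
\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose that a sweep ends at $\Sigma$ and lowers $f$ by
$\gamma\le1/(100q)$. Then for all $C\in\CC$ and $\Delta\in\LL_C$,
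\[
|Df(\Sigma)[\Delta]|\le30\{1+x(\Sigma)\}\sqrt{q\gamma}\,\|\Delta\|_S.
\]
\end{lemma}

\begin{proof}
Let $\Sigma^a$ be the intermediate matrix of the update with $C$. By
Lemma~\ref{lem:update}(i) and the Cauchy--Schwarz inequality,
$\tau=|K(\Sigma^a)-K(\Sigma)|\le5\sqrt{q\gamma}\le1/2$. The values of
$K^2-K=(K-I)^2+(K-I)$ at $\Sigma^a$ and $\Sigma$ therefore differ by at
most $\tau\{2x(\Sigma)+\tau+1\}\le2\tau\{1+x(\Sigma)\}$. Now apply
\eqref{score} and Lemma~\ref{lem:update}(iii).
\end{proof}

\subsection{Splitting the error}

Let $\chi\ge1$ be the least number such that every $\Delta\in\LL$ can be
written as
\[
\Delta=\sum_{C\in\CC}\Delta_C,\qquad\Delta_C\in\LL_C,\qquad
\sum_{C\in\CC}\|\Delta_C\|_S\le\chi\|\Delta\|_S.
\]
One splitting is always available. With $e_i$ the $i$th unit vector, the
matrices $\Delta_i=(e_ie_i'\Delta+\Delta e_ie_i')/2$ sum to $\Delta$, and
$\Delta_i\in\LL_C$ whenever $i\in C$. Moreover,
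$\|\Delta_i\|_S\le|S^{-1/2}e_i|\,|S^{1/2}e_i|\,\|\Delta\|_S$. Hence
\begin{equation}\label{chikappa}
\chi\le p\sqrt\kappa.
\end{equation}

\begin{proposition}\label{prop:upper}
Assume \eqref{F}. If $\Sigma^{(r+1)}\in\Omega$, then
\[
\EE(\Sigma^{(r+1)})\le\Big(1-\frac c{q\chi^2}\Big)\EE(\Sigma^{(r)}).
\]
\end{proposition}

\begin{proof}
Write $\Sigma=\Sigma^{(r+1)}$ and $\gamma=\EE(\Sigma^{(r)})-\EE(\Sigma)$.
It suffices to show that $\gamma\ge c\,\EE(\Sigma)/(q\chi^2)$. This is
clear if $\gamma>1/(100q)$, since $\EE(\Sigma)\le1/15$. Otherwise split
$\Sigma-\hS$ and use Lemmas~\ref{lem:local}(i) and~\ref{lem:sweep} to get
\[
\EE(\Sigma)\le Df(\Sigma)[\Sigma-\hS]
\le45\sqrt{q\gamma}\;\chi\sqrt{14\,\EE(\Sigma)}.\qedhere
\]
\end{proof}

Within $\Omega$, then, every version of ICF halves $\EE$ in
$O(p^2q\kappa)$ sweeps.

\subsection{The asymptotic rate}\label{sec:asym}

Assume \eqref{F}. Let $M$ be the derivative of $\Phi(\cdot,S)$ at its
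fixed point $\hS$. We call the spectral radius $\rho$ of $M$ the
\emph{rate} of ICF. Equip $\LL$ with the inner product
$\langle\cdot,\cdot\rangle=D^2f(\hS)$. Each of steps (a) and (b)
minimizes $f$ over one group of coordinates in a smooth coordinate
system. By implicit differentiation, its derivative at $\hS$ is $I-Q$,
where $Q$ is the orthogonal projection onto the directions being varied.
Thus
\begin{equation}\label{product}
M=(I-Q_{2q})\cdots(I-Q_1),
\end{equation}
and the range of each $Q_j$ lies in some $\LL_C$. Expanding
Proposition~\ref{prop:upper} to second order at $\hS$ bounds the norm of
$M$, so that
\begin{equation}\label{rhoupper}
1-\rho\ge\frac c{q\chi^2}\ge\frac c{p^2q\kappa}.
\end{equation}

The map $\Phi(\cdot,S)$ is not invertible, and one might hope that it
sends many starting values to a set on which convergence is faster than
$\rho$. This does not happen.

\begin{proposition}\label{prop:ae}
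Under \eqref{F}, for Lebesgue almost every $\Sigma^{(0)}\in\PG$,
\[
\limsup_{r\to\infty}|\Sigma^{(r)}-\hS|^{1/r}=\rho.
\]
\end{proposition}

\begin{proof}
We use four facts about plurisubharmonic functions $u_r$ that are locally
uniformly bounded above on a domain in $\mathbb{C}^m$; see \citet{klimek}.
Let $u=\limsup u_r$, with upper semi-continuous regularization $u^*$.
First, $u^*$ is plurisubharmonic or identically $-\infty$. Secondly, if
$u\le t$ on an open set, then on each compact subset $u_r\le t+o(1)$
(Hartogs' lemma). Thirdly, $\{u<u^*\}$ is pluripolar \citep{bedford}.
Finally, a pluripolar set meets $\mathbb{R}^m$ in a Lebesgue null set.

Extend the rational map $\Phi=\Phi(\cdot,S)$ to the complexification of
$\LL$. As $\rho<1$, the points whose orbit is defined and tends to $\hS$
form an open set. Let $\mathcal U$ be its component that contains the
convex set $\PG$. For every $\rho'>\rho$ we have
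$|\Phi^r-\hS|=O(\rho'^{\,r})$ uniformly on compact subsets of
$\mathcal U$. This settles the case $\rho=0$.

If $\rho>0$, take $u_r=r^{-1}\log|\Phi^r-\hS|$, so that
$u^*\le\log\rho$. Suppose that $u^*(\hS)<\log\rho$. Hartogs' lemma then
gives $\rho'<\rho$ and a ball around $\hS$ on which
$|\Phi^r-\hS|\le\rho'^{\,r}$ for large $r$. Cauchy's estimate yields
$M^r=O(\rho'^{\,r})$, contrary to the definition of $\rho$. Hence $u^*$
attains its maximum at $\hS$, and so equals $\log\rho$ on all of
$\mathcal U$. The last two facts complete the proof.
\end{proof}

\section{Clique updates on decomposable graphs}\label{sec:dec}

\subsection{Elimination orders}

Let $G$ be decomposable. Its cliques can be listed as $C_1,\dots,C_q$ so
that, for $k<q$, the set $T_k=C_k\cap(C_{k+1}\cup\dots\cup C_q)$ lies in a
single later clique. This is the reverse of a perfect sequence
\citep[Ch.~2]{lauritzen}, and we call it an \emph{elimination order}. With
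$T_q=\emptyset$, the sets $R_k=C_k\setminus T_k$ are non-empty and
partition $V$; in particular $q\le p$. Put $P_k=R_1\cup\dots\cup R_k$ and
$P_0=\emptyset$. Label the vertices so that those in $R_1$ come first,
then those in $R_2$, and so on. We need three properties.
\begin{enumerate}
\item[(E1)] $C_l\cap P_k=\emptyset$ for $l>k$.
\item[(E2)] If $i\in R_k$ and $j\notin P_{k-1}$ are adjacent, then
$j\in C_k$.
\item[(E3)] Two vertices outside $P_k$ that are joined by a path with
interior in $P_k$ are adjacent.
\end{enumerate}
The first holds by definition. For (E2), let $C_l$ be the last clique
that contains both $i$ and $j$. Then $l\le k$ by (E1). If $l<k$, both
vertices would lie in $T_l$ and hence in a later clique, so $l=k$. It
follows from (E2) that the later neighbours of any vertex form a complete
set. The interior vertex with the smallest label can therefore be deleted
from a path as in (E3), and repeating this proves (E3).

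Let $\Sigma=\Gamma\Gamma'$ be the Cholesky factorization of
$\Sigma\in\PG$, with $\Gamma$ lower triangular. For $i\in R_k$, the $i$th
column $\Gamma_i$ vanishes outside $C_k$. This is the familiar absence of
fill-in \citep{rose}. It follows by induction from (E2), because
subtracting $\Gamma_i\Gamma_i'$ alters entries only within a complete set.

\begin{lemma}\label{lem:orth}
Let $G$ be decomposable and $\Sigma\in\PG$. Every $\Delta\in\LL$ is a sum
of symmetric matrices $\Delta_k$ supported on the cliques $C_k$, with
$\sum_k\|\Delta_k\|_\Sigma^2=\|\Delta\|_\Sigma^2$.
\end{lemma}

\begin{proof}
Differentiating the Cholesky factorization of $\Sigma+t\Delta$ at $t=0$
gives $\Delta=\sum_i(\Gamma_i\dot\Gamma_i'+\dot\Gamma_i\Gamma_i')$. Let
$\Delta_k$ collect the terms with $i\in R_k$. Multiplication by
$\Gamma^{-1}$ on the left and by its transpose on the right turns
$\|\cdot\|_\Sigma$ into the Frobenius norm. It turns the $i$th term into
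$e_ia_i'+a_ie_i'$, where $a_i=\Gamma^{-1}\dot\Gamma_i$ vanishes in
positions before $i$. For different $i$ these matrices occupy disjoint
sets of entries, so they are orthogonal.
\end{proof}

Apply the lemma at $\hS$ and use \eqref{box} and \eqref{rhoupper}. Under
\eqref{F}, any family of $q$ complete sets that includes all the cliques,
in any order, satisfies
\begin{equation}\label{chidec}
\chi\le\tfrac94\sqrt q,\qquad\rho\le1-c/q^2.
\end{equation}

\subsection{Finite termination}

In an elimination order, each update settles the rows in $R_k$ and leaves
the earlier rows as they were. This is so even though step (a) uses
incorrect weights.

\begin{theorem}\label{thm:finite}
Let $G$ be decomposable, and let $\CC$ list its cliques in an elimination
order. If $S\in\PG$, then $\Sigma^{(1)}=S$ for every
$\Sigma^{(0)}\in\PG$.
\end{theorem}

\begin{proof}
We show by induction that $\Sigma$ and $S$ agree in the rows $P_k$ after
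the $k$th update. Write $P=P_{k-1}$, $C=C_k$ and
$O=V\setminus(P\cup C)$. These sets partition $V$ by (E1); terms indexed
by an empty set are zero. Assume that $\Sigma_{P,V}=S_{P,V}$ before the
update. Let $Y$ be a random vector with covariance matrix $S$, and put
\[
\bar Y=Y-S_{V,P}S_{P,P}^{-1}Y_P,\qquad
W=\Sigma_{O,O}-S_{O,P}S_{P,P}^{-1}S_{P,O}.
\]
Let $A=(A_P,A_O)$ be a candidate for the new value of $\Sigma_{C,-C}$,
and put $\bar A=A_O-A_PS_{P,P}^{-1}S_{P,O}$. By block inversion of
$\Sigma_{-C,-C}$, the corresponding residual is
\begin{equation}\label{resid}
UY=(S_{C,P}-A_P)S_{P,P}^{-1}Y_P+(\bar Y_C-\bar AW^{-1}\bar Y_O).
\end{equation}

The matrix $S_{P,P}^{-1}$ is block diagonal over the connected components
of the subgraph on $P$. Hence the $(i,j)$ entry of
$A_PS_{P,P}^{-1}S_{P,O}$ can be non-zero only if $i$ and $j$ are joined
through $P$, in which case they are adjacent by (E3). Consequently $A_P$
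and $\bar A$ range independently over the matrices with the zeros
prescribed by $G$. The two terms in \eqref{resid} are uncorrelated, so the
criterion in step (a) is a function of $A_P$ plus a function of $\bar A$.
For any weights, the first is minimized only by $A_P=S_{C,P}$, which is
admissible because $S\in\PG$. The rows $P$ are thus preserved.

Now let $i\in R_k$. By (E2), $i$ has no neighbour in $O$. The $i$th rows
of $A_O$, of $\bar A$, of $S_{C,O}$ and of
$\mathrm{cov}(\bar Y_C,\bar Y_O)=S_{C,O}-S_{C,P}S_{P,P}^{-1}S_{P,O}$
therefore vanish. By \eqref{resid}, step (b) gives
$\Lambda_{i,C}=\mathrm{cov}(\bar Y_i,\bar Y_C)$. The new diagonal block is
\[
\Sigma_{C,C}=\Lambda+S_{C,P}S_{P,P}^{-1}S_{P,C}+\bar AW^{-1}\bar A',
\]
and its $i$th row is $S_{i,C}$. Since also $\Sigma_{i,P}=S_{i,P}$ and
$\Sigma_{i,O}=0=S_{i,O}$, the induction is complete.
\end{proof}

A sample covariance matrix will not lie in $\PG$ exactly, but it comes
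close when the zeros are correct.

\begin{corollary}\label{cor:steps}
Let $G$ and $\CC$ be as in Theorem~\ref{thm:finite}. Suppose that the
observations are independent draws from a fixed distribution with finite
fourth moments and covariance matrix $\Sigma^\circ\in\PG$. For every fixed
starting value and every $r\ge1$,
\[
\Sigma^{(r)}-\hS=O_P(n^{-r/2}).
\]
In particular, $\Sigma^{(2)}$ has the same limiting distribution as $\hS$,
and is asymptotically efficient under normality.
\end{corollary}

\begin{proof}
Take a compact convex set $\mathcal K\subset\PG$ that contains
$\Sigma^{(0)}$ and a relative neighbourhood of $\Sigma^\circ$. By
Theorem~\ref{thm:finite}, the map $\Phi(\cdot,\Sigma^\circ)$ is constant
with value $\Sigma^\circ$. As $\Phi$ is smooth, for $S$ near
$\Sigma^\circ$ the map $\Phi(\cdot,S)$ sends $\mathcal K$ into itself with
Lipschitz constant $O(|S-\Sigma^\circ|)=O_P(n^{-1/2})$. Its fixed point
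$\hS$ lies in $\mathcal K$ with probability tending to one, because
$f(\hS)\le f(\Sigma^\circ)\to0$ in probability.
\end{proof}

\subsection{Convergence from any starting value}

The constants in Corollary~\ref{cor:steps} may depend on $\Sigma^\circ$.
For a uniform bound we have to control the sweeps that precede entry into
$\Omega$. An exact identity makes this possible.

\begin{lemma}\label{lem:trace}
For any $S$, a sweep through the cliques in an elimination order ends at
a matrix $\Sigma$ with $\tr K(\Sigma)=p$.
\end{lemma}

\begin{proof}
Let $w_i=\Sigma^{-1}\Gamma_i$, the transposed $i$th row of $\Gamma^{-1}$.
Then $\tr K=\sum_iw_i'Sw_i$. Let $i\in R_k$. Directly after step (b) of
the $k$th update, $Df$ vanishes on the matrices supported on $C_k$, so
\[
0=Df(\Sigma)[\Gamma_i\Gamma_i']=1-w_i'Sw_i.
\]
The vector $w_i$ depends only on the leading $i\times i$ block of
$\Sigma$. By (E1), the rest of the sweep does not change this block.
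\end{proof}

\begin{theorem}\label{thm:global}
Let $G$ be decomposable, let $\CC$ list its cliques in an elimination
order, and assume \eqref{F}. For every $\Sigma^{(0)}\in\PG$ and
$0<\delta\le1/2$, we have $\EE(\Sigma^{(r)})\le\delta$ as soon as
\[
cr\ge p^3f(\Sigma^{(0)})+p^2\log(1/\delta).
\]
If $\Sigma^{(0)}$ is the diagonal part of $S$, which for standardized data
is the identity, then $f(\Sigma^{(0)})\le p\log\kappa$.
\end{theorem}

\begin{proof}
Suppose that a sweep ends at $\Sigma$ and lowers $f$ by
$\gamma\le c/p^3$. By \eqref{box}, $\|\hS\|_S\le\frac32\sqrt p$. Splitting
$\hS$ according to \eqref{chidec} and applying Lemma~\ref{lem:sweep}, we
find for sufficiently small $c$ that
\[
|Df(\Sigma)[\hS]|\le30\{1+x(\Sigma)\}\sqrt{q\gamma}\cdot\tfrac94\sqrt q
\cdot\tfrac32\sqrt p\le\{1+x(\Sigma)\}/200.
\]
Lemmas~\ref{lem:trace} and~\ref{lem:local}(ii) then give
$\Sigma\in\Omega$. Hence at most $p^3f(\Sigma^{(0)})/c$ sweeps end outside
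$\Omega$. The next sweep ends with $\EE\le1/15$. Each later one multiplies
$\EE$ by at most $1-c/p^2$, by Proposition~\ref{prop:upper} and
\eqref{chidec}.

For the diagonal start, $f(\Sigma^{(0)})=\log(\prod_is_{ii}/\det S)$. The
determinant is a product of successive conditional variances, the $i$th
of which is at least $1/(S^{-1})_{ii}\ge s_{ii}/\kappa$.
\end{proof}

Without \eqref{F} the likelihood can be multimodal, and we ask only for a
small score. Let
\[
g(\Sigma)=\max\{|Df(\Sigma)[\Delta]|:\Delta\in\LL,\
\|\Delta\|_\Sigma=1\},
\]
so that $ng^2/2$ is the squared score in the metric of the inverse Fisher
information.

\begin{proposition}\label{prop:random}
Let $G$ be decomposable with $q$ cliques, let $S$ be any positive definite
matrix, and let $0<\delta\le1$. If each update uses a clique drawn
independently and uniformly, then the expected number of updates until
$g\le\delta$ is at most $25qf(\Sigma^{(0)})/\delta^2$.
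\end{proposition}

\begin{proof}
At the current matrix, let $d_k$ be the decrease in $f$ that an update
with $C_k$ would achieve. If all $d_k\le1/2$, then
Lemmas~\ref{lem:update}(ii) and~\ref{lem:orth} give
$g^2\le25\sum_kd_k$. In either case, $g>\delta$ implies that the expected
decrease is at least $\delta^2/(25q)$. Since $f\ge0$, optional stopping
gives the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The idea of the lower bounds}

\begin{example}\label{ex:gibbs}
Let $i\bi j$ be an edge of $G$. Suppose that $S$ has all variances equal
to $2$, has $s_{ij}=2t$ with $0<t<1$, and is zero elsewhere. Then
$\kappa=1/(1-t^2)$. Started at the identity, univariate ICF keeps the same
zeros, and an update of $i$ replaces $\sigma_{ii}$ by
$2(1-t^2)+t^2\sigma_{jj}$. This is the variance recursion of the bivariate
Gibbs sampler. The error passes between $\sigma_{ii}$ and $\sigma_{jj}$ and
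shrinks by the factor $1-1/\kappa$ each time. If $G$ is decomposable,
Theorem~\ref{thm:finite} solves the same problem in one sweep.
\end{example}

In the example, the two variances can be rescaled together at little cost
in likelihood, but neither can be moved alone. In general, we say that
variable $i$ is \emph{$a$-stiff} for $S$ and $\CC$ if
\begin{equation}\label{stiff}
|\Delta_{ii}|\le a\,s_{ii}\|\Delta\|_S\qquad
\text{for all }C\in\CC\text{ and }\Delta\in\LL_C.
\end{equation}
This definition makes sense for any family of vertex sets, complete or
not. For such a family, a \emph{block step} is any move within $\PG$ whose
increment lies in some $\LL_C$. A \emph{full update} is a block step that
minimizes $f$ over $(\Sigma+\LL_C)\cap\PG$. By \eqref{convex}, a full
update from $\Sigma\in\Omega$ to $\Sigma^+$ satisfies
\begin{equation}\label{full}
\|\Sigma^+-\Sigma\|_S^2\le14\{f(\Sigma)-f(\Sigma^+)\}.
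\end{equation}

We give the algorithms an easy task. They start at
\begin{equation}\label{start}
\Sigma_0=(1+\theta)\hS,\qquad0<\theta\le1/(4\sqrt p),
\end{equation}
and are said to \emph{halve the error} when they reach a matrix with
$\sigma_{jj}\le(1+\theta/2)\hat\sigma_{jj}$ for all $j$. Under \eqref{F},
a matrix in $\Omega$ that fails this test has
$\|\Sigma-\hS\|_S\ge\theta/3$. By Lemma~\ref{lem:local}(i) and
\eqref{box}, it then has $\EE\ge\theta^2/126$ and $g\ge\theta/63$. The
bounds below thus apply to the criteria of Theorem~\ref{thm:global} and
Proposition~\ref{prop:random} as well.

\begin{proposition}\label{prop:lower}
Assume \eqref{F}, and let variable $i$ be $a$-stiff for a family $\CC$ of
$q$ sets that cover $V$.
\begin{enumerate}
\item Any sequence of ICF updates or full updates that halves the error
from \eqref{start} changes $\sigma_{ii}$ at least $1/(648pa^2)$ times.
\item Any sequence of block steps that halves the error from
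\eqref{start}, and along which $f\le f(\Sigma_0)$, changes $\sigma_{ii}$
at least $1/(16a\sqrt p)$ times.
\item If the sets are complete, then $1-\rho\le63p^3qa^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\tr K(\hS)=p$,
\[
\EE(\Sigma_0)=p\{\log(1+\theta)+(1+\theta)^{-1}-1\}\le p\theta^2/2\le1/32.
\]
The sequences in (i) and (ii) therefore stay in $\Omega$. To halve the
error, they must move $\sigma_{ii}$ by at least
$\theta\hat\sigma_{ii}/2\ge\theta s_{ii}/3$.

Consider an update from $\Sigma$ to $\Sigma^+$ that lowers $f$ by $d$. For
an ICF update, \eqref{box} and Lemma~\ref{lem:update}(i) give
\[
\|\Sigma^+-\Sigma\|_S=|K(\Sigma^+)^{-1}-K(\Sigma)^{-1}|
\le\tfrac94\cdot5\sqrt d\le12\sqrt d.
\]
The same bound holds for a full update by \eqref{full}. The decreases sum
to at most $p\theta^2/2$. By \eqref{stiff} and the Cauchy--Schwarz
inequality, $T$ changes move $\sigma_{ii}$ by at most
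$12as_{ii}\theta\sqrt{Tp/2}$. This proves (i).

In (ii), Lemma~\ref{lem:local}(i) keeps every iterate within
$\theta\sqrt{7p}$ of $\hS$ in the norm $\|\cdot\|_S$. One step thus moves
$\sigma_{ii}$ by at most $2as_{ii}\theta\sqrt{7p}$, and the claim follows
from $6\sqrt7<16$.

For (iii) we use positivity of the resolvent of a contraction, a device
that also appears in \citet{ds}. Given $u\in\LL$, put $y_0=(I-M)^{-1}u$.
With the projections from \eqref{product}, define $u_j=Q_jy_{j-1}$ and
$y_j=y_{j-1}-u_j$. Then $\sum_ju_j=y_0-My_0=u$, and by Pythagoras' theorem
\[
\sum_{j=1}^{2q}\langle u_j,u_j\rangle
=\langle y_0,y_0\rangle-\langle y_0-u,y_0-u\rangle
\le2\langle u,(I-M)^{-1}u\rangle.
\]
As $u$ is arbitrary, the symmetric part of $(I-M)^{-1}$ is positive
semi-definite. Its largest eigenvalue is therefore at most its trace,
which is at most $p^2/(1-\rho)$. Now take $u=\hS$, for which
$\langle u,u\rangle=2\,\tr K(\hS)-p=p$. Each $u_j$ lies in some $\LL_C$, so
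\eqref{box}, \eqref{stiff} and \eqref{convex} give
\[
\frac23\le\frac{\hat\sigma_{ii}}{s_{ii}}\le a\sum_j\|u_j\|_S
\le a\Big(14q\sum_j\langle u_j,u_j\rangle\Big)^{1/2}
\le a\Big(\frac{28p^3q}{1-\rho}\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Univariate updates}

For univariate ICF the most collinear variable is always stiff. No
special choice of data is needed.

\begin{theorem}\label{thm:uni}
For every graph and every $S$ that satisfies \eqref{F}, univariate ICF
needs at least $\kappa/(2592p)$ sweeps to halve the error from
\eqref{start}, and its rate satisfies
\[
\frac c{p^3\kappa}\le1-\rho\le\frac{252p^4}\kappa.
\]
\end{theorem}

\begin{proof}
Let $i$ attain the maximum in \eqref{kappa}. Put
$w=S^{-1}e_i/(S^{-1})_{ii}$ and $z=e_i-w$. Then $z_i=0$,
$w'Sw=s_{ii}/\kappa$ and $z'Sz\le s_{ii}$. For $\Delta\in\LL_{\{i\}}$ we
have $z'\Delta z=0$, and hence
\[
|\Delta_{ii}|=|w'\Delta(e_i+z)|\le2s_{ii}\kappa^{-1/2}\|\Delta\|_S.
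\]
For $\Delta\in\LL_{\{j\}}$ with $j\ne i$ we have $\Delta_{ii}=0$. Apply
Proposition~\ref{prop:lower} with $a=2/\sqrt\kappa$ and $q=p$, together
with \eqref{rhoupper}.
\end{proof}

\subsection{Multivariate updates}

Call a non-zero positive semi-definite matrix $A\in\LL$ \emph{rigid} if
every $\Delta\in\LL$ that vanishes on the kernel of $A$ is a multiple of
$A$. Its \emph{support} is $Z=\{j:A_{jj}>0\}$. A symmetric matrix $\Delta$
vanishes on the kernel of $A$ exactly when $A\pm t\Delta\succeq0$ for some
$t>0$. The rigid matrices are therefore those that span extreme rays of
the closure of $\PG$. Near such a matrix, the variances in $Z$ can change
appreciably only if all of them change at once.

\begin{lemma}\label{lem:rigid}
Let $\CC$ cover $V$, and let $A$ be rigid with a support $Z$ that lies in
no member of $\CC$. There is a constant $b>0$, depending only on $G$ and
$A$, with the following property. If $0<\varepsilon\le1$ and $S$ satisfies
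$f(A+\varepsilon I)\le1/100$, then \eqref{F} holds,
$b\le\varepsilon\kappa\le1/b$, and every variable in $Z$ is
$(b\kappa)^{-1/2}$-stiff.
\end{lemma}

\begin{proof}
The matrix $\Sigma_\varepsilon=A+\varepsilon I$ lies in $\PG$, so
\eqref{F} holds and $\Sigma_\varepsilon$ satisfies \eqref{box}. All implied
constants below depend only on $G$ and $A$.

Since $\CC$ covers $V$, the set $Z$ has at least two elements. If
$A_{Z,Z}$ were non-singular, then $e_je_j'$ with $j\in Z$ would contradict
rigidity. So some vector in the kernel of $A$ has a non-zero entry at some
$j\in Z$, and $(\Sigma_\varepsilon^{-1})_{jj}$ is of order
$1/\varepsilon$. Together with $A_{jj}>0$,
$\Sigma_\varepsilon^{-1}\preceq I/\varepsilon$ and \eqref{box}, this shows
that $\kappa$ is of exact order $1/\varepsilon$.

Let the columns of $N$ be an orthonormal basis of the kernel of $A$. Then
$\Sigma_\varepsilon^{1/2}N=\sqrt\varepsilon N$, and so for all
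$\Delta\in\LL$,
\[
|\Delta N|=\sqrt\varepsilon\,\big|\Sigma_\varepsilon^{1/2}
(\Sigma_\varepsilon^{-1/2}\Delta\Sigma_\varepsilon^{-1/2})N\big|
=O(\sqrt\varepsilon)\,\|\Delta\|_S.
\]
For each $j\in Z$, rigidity makes $\Delta\mapsto\Delta N$ injective on the
space $\{\Delta\in\LL:\Delta_{jj}=0\}$. On this space, therefore,
$|\Delta|=O(|\Delta N|)$. Each $\LL_C$ lies in one of these spaces,
because $C$ misses a vertex of $Z$. Hence
$|\Delta|=O(\sqrt\varepsilon)\|\Delta\|_S$ on $\LL_C$. Finally,
$s_{ii}\ge\frac23A_{ii}>0$ for $i\in Z$, which gives \eqref{stiff}.
\end{proof}

We use two kinds of rigid matrices, both taken to be zero outside
$Z\times Z$. If $Z$ is a clique, let $A_{Z,Z}$ be the matrix of ones. It is
rigid because it has rank one.

If $Z$ is a chordless cycle with consecutive vertices $1,\dots,m$, where
$m\ge4$, let $A$ be the symmetric matrix in $\LL$ with
\begin{equation}\label{cycle}
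A_{jj}=2\cos(\pi/m),\qquad A_{j,j+1}=-1\quad(j<m),\qquad A_{1m}=1.
\end{equation}
The eigenvalues of $A_{Z,Z}$ are
$2\cos(\pi/m)-2\cos\{(2l+1)\pi/m\}\ge0$ for $l=0,\dots,m-1$. Its kernel is
spanned by the two columns of the matrix with rows
$v_j=(\cos(\pi j/m),\sin(\pi j/m))$, and any two of the $v_j$ are linearly
independent. Let $\Delta\in\LL$ vanish on the kernel of $A$. Then $\Delta$
is supported on $Z$, and each of its rows in $Z$ is a linear relation
among three of the $v_j$. Such a relation is unique up to scale, so each
row of $\Delta$ is a multiple of the same row of $A$. Symmetry forces the
multiples to agree along the cycle. Thus $A$ is rigid. That chordless
cycles carry extreme rays of higher rank goes back to \citet{ahmr}.

\begin{theorem}\label{thm:lower}
Let $\CC$ be a family of $q$ complete sets that cover $V$. Suppose that
$G$ is not decomposable, or that some clique of $G$ is not in $\CC$. Then
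there are a positive semi-definite $A\in\LL$ and a constant $b>0$
depending only on $G$ such that the following holds. For every
$0<\varepsilon\le1$ and every $S$ with $f(A+\varepsilon I)\le1/100$, we
have $\kappa\ge b/\varepsilon$, and
\begin{enumerate}
\item halving the error from \eqref{start} takes at least $b\kappa$ ICF
updates or full updates, however the sets are selected from $\CC$;
\item it takes at least $b\sqrt\kappa$ block steps of any kind, provided
that the likelihood never falls below its initial value;
\item for each ordering of $\CC$ and almost every starting value,
\[
\limsup_{r\to\infty}|\Sigma^{(r)}-\hS|^{1/r}=\rho\ge1-\frac q{b\kappa}.
\]
\end{enumerate}
For a normal sample with covariance matrix $A+\varepsilon I$, the
condition on $S$ holds with probability at least $1-100p(p+1)/n$.
\end{theorem}

\begin{proof}
Let $Z$ be a chordless cycle of length at least four, or a clique that is
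not in $\CC$. In either case no member of $\CC$ contains $Z$. Take the
rigid matrix with support $Z$ constructed above; for a given $G$ there are
finitely many of these. Now combine Lemma~\ref{lem:rigid} with
Propositions~\ref{prop:lower} and~\ref{prop:ae}. The last statement is
\eqref{prob}.
\end{proof}

By Proposition~\ref{prop:upper}, \eqref{chikappa} and \eqref{rhoupper},
the dependence on $\kappa$ in (i) and (iii) is sharp. Combining
Theorem~\ref{thm:lower} with \eqref{chidec} and Theorem~\ref{thm:finite}
gives two characterizations.

\begin{corollary}\label{cor:iff}
The rate of ICF is bounded away from one over all $S$ satisfying \eqref{F}
if and only if $G$ is decomposable and $\CC$ includes every clique. Some
version of ICF reaches every $S\in\PG$ from every starting value in
finitely many sweeps if and only if $G$ is decomposable.
\end{corollary}

\begin{example}
For the chain \eqref{chain}, the list $(13,34,24)$ is an elimination
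order. The list $(1,2,34)$ omits two cliques and falls under
Theorem~\ref{thm:lower}. Of the two graphs that \citet{cdr} fit to yeast
gene expression data, the smaller is decomposable. The larger contains the
chordless cycle $X_{11}\bi X_4\bi X_{80}\bi X_2\bi X_{11}$. On a cycle of
length four, the matrices $A+\varepsilon I$ from \eqref{cycle} have no
correlation above $1/\sqrt2$ in absolute value. The collinearity that
slows ICF is then not visible within any clique.
\end{example}

\subsection{Blocks that are not complete}

One might try to escape Theorem~\ref{thm:lower} by using arbitrary vertex
sets and solving each subproblem exactly. Rigid matrices determine when
this succeeds.

\begin{theorem}\label{thm:blocks}
Let $\CC$ be any family of $q$ sets that cover $V$.
\begin{enumerate}
\item Suppose that the support of every rigid matrix lies in a member of
$\CC$. Then, under \eqref{F}, every sweep of full updates that starts in
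$\Omega$ multiplies $\EE$ by at most $1-c/(p^2q)$.
\item Otherwise, conclusions (i) and (ii) of Theorem~\ref{thm:lower} hold
for full updates and block steps, with a suitable $A$ and with $b$
depending on $G$ and $A$. This is the case whenever some clique, or some
chordless cycle of length at least four, lies in no member of $\CC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from Lemma~\ref{lem:rigid} and
Proposition~\ref{prop:lower}. For (i), let $\Delta\in\LL$ with
$\|\Delta\|_{\hS}=1$. The matrices $\hS\pm\Delta$ lie in the closure of
$\PG$, a closed pointed cone, and are therefore sums of rigid matrices.
Grouping the terms gives $\hS\pm\Delta=\sum_CA_C^\pm$, where
$A_C^\pm\in\LL$ is positive semi-definite and supported on $C$. The
matrices $\Delta_C=(A_C^+-A_C^-)/2$ sum to $\Delta$, and
\[
\sum_C\|\Delta_C\|_{\hS}\le\tfrac12\sum_C\tr\{\hS^{-1}(A_C^++A_C^-)\}=p.
\]
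Hence $\chi\le9p/4$ by \eqref{box}.

Let a sweep end at $\Sigma$ and lower $f$ by $\gamma$. Directly after the
update with $C$, the derivative $Df$ vanishes on $\LL_C$. By \eqref{full},
the matrix at that moment is within $\sqrt{14q\gamma}$ of $\Sigma$ in the
norm $\|\cdot\|_S$. By \eqref{convex},
$|Df(\Sigma)[\Delta]|\le5\sqrt{14q\gamma}\,\|\Delta\|_S$ on $\LL_C$. As in
Proposition~\ref{prop:upper}, it follows that
$\gamma\ge c\,\EE(\Sigma)/(q\chi^2)$.
\end{proof}

When $G$ is itself a cycle of length $p\ge4$, even exact maximization over
$p-1$ of the $p$ rows and columns at a time needs a number of updates
proportional to $\kappa$ in the worst case.

\section{Discussion}

For models that fit, the choice between univariate and multivariate ICF
has a graphical answer. On a decomposable graph one should update the
cliques in an elimination order if collinearity is a concern. The extra
cost of generalized least squares is a factor polynomial in $p$, while the
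saving in sweeps is unbounded for fixed $p$. On any other graph, no choice
of complete sets improves the worst-case dependence on $\kappa$. Larger
sets may still help on particular data. They cannot do much harm, since
by \eqref{rhoupper} and Theorem~\ref{thm:uni} they reduce $1-\rho$ by at
most a factor polynomial in $p$ and $q$.

\citet{cdr} present ICF as the dual of iterative proportional fitting.
Theorem~\ref{thm:finite} and Corollary~\ref{cor:iff} extend this duality to
the role of decomposable graphs, with one difference. Iterative
proportional fitting terminates on such graphs for all data, whereas our
termination result requires the input matrix to lie in the model. For
samples from the model, each sweep instead gains a factor of order
$n^{-1/2}$.

We have not optimized the powers of $p$ or the constant in \eqref{F}. The
lower bounds for non-decomposable graphs cover the starting values
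\eqref{start} and, asymptotically, almost every starting value. We have
not shown that the identity matrix lies outside the exceptional null set.
We also do not know whether a bound like that of
Proposition~\ref{prop:random}, which allows misspecified models, holds for
a fixed cyclic order.

\end{document}
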